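\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{On the least growth of the mean width\\ along steepest descent curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}\noindent{\bf Abstract.}
Let $\ga\subset\R^n$ be a steepest descent curve of diameter at most one, and let $w_\ga(s)$ be the mean width of the convex hull of its initial arc of length $s$. A minimum problem on self dual spherical sets bounds $w_\ga'$ from below by a constant, which is $1/8$ for $n=3$ and exponentially small for large $n$. Here it is determined how far this bound improves at a given scale $0<r<1/2$. At points preceded by an arc of length $\pi r$ and curvature at most $1/r$, the best a.e.\ bound in $\R^3$ is $\frac18+\frac{\arcsin r}{8\pi}$. In $\R^n$ it is $n^{-1/2}(\la/n)^{(1+o(1))\la}$ as $n/\la\to\infty$, where $\la=1+\frac14\log\frac1{2r^2}$. With no regularity assumption, the last formula also gives the least increment of $w_\ga$ between points at distance at least $2r$. Moreover, the supremum of $w_\ga$ is asymptotic, as $n\to\infty$, to the mean width of the regular simplex of diameter one.
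\end{small}

\section{Introduction}

Let $\ga\subset\R^n$ be a rectifiable curve, with arc length representation $x(s)$, $0\le s\le\|\ga\|$. It is called a \emph{steepest descent curve} if
\begin{equation}\label{sdc}
|x(s_1)-x(s_2)|\le|x(s_1)-x(s_3)|,\qquad s_1\le s_2\le s_3 .
\end{equation}
With the opposite orientation such curves are called \emph{self-contracted} \cite{DLS}; they include the gradient trajectories of convex functions. Let $\G$ be the family of steepest descent curves of diameter at most $1$. Let $\ga(s)=x([0,s])$, and let $w_\ga(s)=w(co(\ga(s)))$ be the mean width of its convex hull. The length estimates of \cite{MP}, \cite{DDDL}, \cite{LMV1} rest on lower bounds for the growth of $w_\ga$.

For $S\subset S^{n-1}$ let
$$
\Phi(S,u)=\frac2{\omega_n}\int_S\ip\theta u\,d\sigma(\theta),
$$
where $\omega_n=\sigma(S^{n-1})$. Longinetti, Manselli and Venturi \cite{LMV2} bound $w_\ga'$ a.e.\ from below by the minimum $\I_n$ of $\Phi(S,u)$ over the convex sets $S$ which contain their dual $S^*$ and over $u\in S^*$. In the plane a logarithmic spiral has $w_\ga'=\I_2$ everywhere \cite{MP}. In \cite{LMV2} it is shown that $\I_3=1/8$ and that in $\R^3$ the inequality $w_\ga'>1/8$ is strict a.e., although $1/8$ is approached near the pole of a spiral, where the curvature is unbounded.

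For large $n$, the lower bound on $\I_n$ in \cite{MP}, \cite{LMV2} is $n^{-n/2}$ up to a power of $n$. An exponential lower bound for the measure of self dual sets, announced by Nazarov, is proved in \cite{HPS}. On the other hand the orthant gives $\I_n\le2^{-n}$ for $n\ge3$, so no solution of that minimum problem can yield more than an exponentially small bound for $w_\ga'$. The estimate of finite increments in \cite[Proposition 3.3]{LMV1}, valid for all nested convex bodies, is exponentially small too.

The present work asks how much is gained when the curve is looked at on a given scale $0<r<1/2$. Call $s$ \emph{$r$-regular} if the curvature is at most $1/r$ along the arc of length $\pi r$ ending at $x(s)$ (Definition \ref{defreg}). Let $\I_n(r)$ be the largest constant such that
$$
w_\ga'(s)\ge\I_n(r)\quad\mbox{for every $\ga\in\G$ and a.e.\ $r$-regular $s$.}
$$
Without any regularity assumption, let
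$$
\J_n(r)=\inf\big\{w_\ga(s)-w_\ga(s_0):\ \ga\in\G,\ s_0<s,\ |x(s)-x(s_0)|\ge2r\big\}.
$$

In \S\ref{three} the strict inequality of \cite{LMV2} is given an exact quantitative form:
$$
\I_3(r)=\frac18+\frac{\arcsin r}{8\pi}.
$$

In \S\ref{lower} and \S\ref{extremal} large dimensions are considered. Let
\begin{equation}\label{lambda}
\la=\la(r)=1+\frac14\log\frac1{2r^2}.
\end{equation}
The main result (Theorem \ref{main}) is that, as $n/\la\to\infty$, both $\I_n(r)$ and $\J_n(r)$ are equal to
\begin{equation}\label{law}
\frac1{\sqrt n}\Big(\frac\la n\Big)^{(1+o(1))\la}.
\end{equation}
For fixed $r$ this is $n^{-\la-1/2+o(1)}$. Thus the exponential bound can be replaced by a power of $n$, and the exponent is found exactly. The two quantities are exponentially small only at exponentially small scales (Corollary \ref{threshold}). If also $r\to0$, then \eqref{law} remains sharp for curves whose curvature is at most $1/r$ everywhere (Theorem \ref{global}).

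The lower bound uses more than the right angle condition on the tangent cones. The order of the points of the curve yields a vector of the normal cone which controls all but a few well separated points, at all distances from $x(s)$ at once (Lemma \ref{rank}). The matching curves run through the vertices of a sequence of regular simplices.

The same tools solve asymptotically the opposite problem (Theorem \ref{total}): as $n\to\infty$,
$$
\sup_{\ga\in\G}w(co(\ga))=(2+o(1))\sqrt{\frac{\log n}{n}} .
$$

\section{Preliminaries and definitions}\label{pre}

The letters $C,C_0,C_1,c$ denote positive absolute constants. For $A\subset\R^n$ let $A^*=\{v:\ip va\ge0\ \ \forall a\in A\}$; in \S\ref{three} duals are intersected with the unit sphere. A set is \emph{$\delta$-separated} if its points have mutual distances at least $\delta$. By Jung's theorem, a set of diameter $D$ lies in a closed ball of radius $D/\sqrt2$.

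Given $\ga\in\G$ and $s>0$, let
$$
y(\tau)=x(s)-x(s-\tau),\quad 0\le\tau\le s,\qquad Y=y([0,s]).
$$
The set $Y$ lies in the unit ball and is ordered by $\tau$; this order is written $\preceq$. The normal cone to $co(\ga(s))$ at $x(s)$ is $Y^*$. By \eqref{sdc}, for every $z\in Y$,
\begin{equation}\label{mono}
F_z(y):=\ip zy-\tfrac12|y|^2\quad\mbox{is nondecreasing on }\{y\in Y:y\preceq z\}.
\end{equation}
As $F_z(0)=0$,
\begin{equation}\label{basic}
y\preceq z\quad\Longrightarrow\quad \ip yz\ge\tfrac12|y|^2,\quad |z-y|\le|z|,\quad |y|\le2|z| .
\end{equation}
In particular $Y\subset Y^*$. When it exists, $u:=x'(s)=y'(0)$ belongs to $Y^*$ too.

\begin{definition}\label{defreg}
The value $s$ is \emph{$r$-regular} if, on $[\max\{0,s-\pi r\},s]$, the map $x$ is of class $C^1$ and $x'$ is Lipschitz with constant $1/r$.
\end{definition}

If $s$ is $r$-regular and $0\le\tau\le\min\{s,\pi r\}$, then
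\begin{equation}\label{chord}
|y(\tau)|\ge2r\sin\frac\tau{2r},\qquad |y(\tau)-\tau u|\le\frac{\tau^2}{2r}.
\end{equation}
The first inequality follows by integrating $\ip{y'(t)}{y'(\tau/2)}\ge\cos\frac{t-\tau/2}r$ over $[0,\tau]$, and the second by integrating $|y'(t)-u|\le t/r$.

\begin{proposition}[{\cite[Proposition 2.7 and Theorem 4.2]{LMV2}}]\label{known}
\

{\rm(i)} For a.e.\ $s$, $w_\ga'(s)=\Phi(Y^*\cap S^{n-1},u)$.

{\rm(ii)} If $S=S^*\subset S^2$ and $v\in S$, then $\Phi(S,v)\ge1/8$.
\end{proposition}

Let $g$ be a standard Gaussian vector in $\R^n$, $\PP$ its law, and $\mu_n=\E|g|\sim\sqrt n$. The function $w_\ga$ is Lipschitz, and polar coordinates give
\begin{equation}\label{gauss}
w_\ga(s)=\frac2{\mu_n}\,\E\max_{x\in\ga(s)}\ip gx,\qquad
w_\ga'(s)=\frac2{\mu_n}\,\E\big[\ip gu\mathbf 1_{Y^*}(g)\big]\quad\mbox{a.e.}
\end{equation}
The following facts will be used; for the first two see \cite{BLM}.
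\begin{itemize}
\item[(G1)] $\E\max_{i\le N}|\ip g{v_i}|\le\sqrt{2\log(2N)}\,\max_i|v_i|$, and $\E\max_{i\le n}g_i\sim\sqrt{2\log n}$.
\item[(G2)] If $Z$ is $1$-Lipschitz, then $\PP(Z>\E Z+t)\le e^{-t^2/2}$ for $t>0$.
\item[(G3)] If $K=-K$, then $\PP(h+K)=e^{-|h|^2/2}\,\E[\mathbf 1_K(g)\cosh\ip gh]\ge e^{-|h|^2/2}\,\PP(K)$.
\item[(G4)] (Royen \cite{Royen}) $\PP(K\cap K')\ge\PP(K)\PP(K')$ for closed convex sets $K,K'$ symmetric about $0$.
\end{itemize}

The next two lemmas are standard. The first is a form of Ky Fan's criterion \cite{Fan}, and the second of Dudley's chaining bound.

\begin{lemma}\label{fan}
Let $(v_i,b_i)$ be a family in $\R^n\times\R$ and $M\ge0$. If $\sum\nu_ib_i\le M|\sum\nu_iv_i|$ for all finitely supported $\nu_i\ge0$, then there is $h$ with $|h|\le M$ and $\ip h{v_i}\ge b_i$ for all $i$.
\end{lemma}
\begin{proof}
By compactness the family may be assumed finite. With $\nu$ ranging over probability vectors, the minimax theorem gives
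$$
\max_{|h|\le M}\min_\nu\sum\nu_i(\ip h{v_i}-b_i)=\min_\nu\Big(M\big|\sum\nu_iv_i\big|-\sum\nu_ib_i\Big)\ge0 .
$$
\end{proof}

\begin{lemma}\label{chain}
Let $d,k\ge1$ be integers. Let $E$ be a nonempty subset of the unit ball, contained in a ball of radius $\varrho\le1$. Assume that, for every $i\ge k$, each $2^{-i}$-separated subset of $E$ has at most $2\cdot64^id$ points. Then
$$
\E\sup_{y\in E}|\ip gy|\le(\varrho+2^{1-k})\sqrt{2\log d}+Ck .
$$
\end{lemma}
\begin{proof}
The center of the second ball can be projected into the unit ball. Let $E_i$ be a maximal $2^{-i}$-separated subset of $E$. Join each point of $E_k$ to the center, and each point of $E_i$, $i>k$, to a point of $E_{i-1}$ within distance $2^{1-i}$. Since $\bigcup E_i$ is dense in $E$, (G1) bounds the expectation by
$$
1+\varrho\big(\sqrt{2\log d}+4\sqrt k\big)+\sum_{i>k}2^{1-i}\big(\sqrt{2\log d}+4\sqrt i\big).
$$
\end{proof}

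\section{The value of $\I_n(r)$ for $n=3$}\label{three}

Fix $u\in S^2$ and let $R_t$ be the rotation by the angle $t$ about $u$. Let $T\subset S^2$ be closed and convex, with $u\in T\subset\{u\}^*$. Let $\ell_T(\psi)$ be the length of the part in $T$ of the meridian of longitude $\psi$ issuing from $u$. Then
\begin{equation}\label{polar}
\Phi(T,u)=\frac1{4\pi}\int_0^{2\pi}\sin^2\ell_T(\psi)\,d\psi .
\end{equation}

\begin{lemma}\label{sweep}
Let $u\in A\subset S^2$ and $0<\beta\le\pi/12$. Assume that
\begin{equation}\label{rot}
\ip{R_ta}{a'}\ge0\qquad\mbox{for all }a,a'\in A,\ |t|\le\beta .
\end{equation}
Then $\Phi(A^*,u)\ge\frac18+\frac\beta{4\pi}$.
\end{lemma}
\begin{proof}
Any two points of $\bigcup_{0\le t\le\beta}R_{-t}A$ have nonnegative scalar product. Let $S\subset S^2$ be a maximal set with this property containing that union. Then $S=S^*$, $u\in S$, and
\begin{equation}\label{incl}
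R_tS\subset A^*,\qquad0\le t\le\beta .
\end{equation}
Let $v$ be a point of $\partial S$ nearest to $u$, at spherical distance $\delta$. Let $v'$ be the inner unit normal to a great circle supporting $S$ at $v$. The cap of center $u$ and radius $\delta$ lies in $S$ and touches that circle at $v$, so
$$
u=\cos\delta\,v+\sin\delta\,v' .
$$
By self duality $v'\in S$, and $v'\in\partial S$ because $v'\perp v$. Hence $\delta\le\pi/2-\delta$, which implies $(\cos\delta+\sin\delta)^2\ge1+2\sin^2\delta$. By linearity and Proposition \ref{known}(ii),
\begin{equation}\label{gain}
\Phi(S,u)\ge\frac{\cos\delta+\sin\delta}8\ge\frac18+\frac{\sin^2\delta}{16}.
\end{equation}

Measure longitudes from the direction $\sin\delta\,v-\cos\delta\,v'$. The point $v'$ gives $\ell_S(\pi)\ge\pi/2-\delta$. Since $S\subset\{v'\}^*$, the number $\ell=\ell_S(\psi)$ satisfies
$$
\sin\ell\,\cos\psi\,\cos\delta\le\cos\ell\,\sin\delta .
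$$
So, for $|\psi|\le\beta/2$, either $\ell\le\delta$ or $\sin\ell\le\sin\delta/\cos\psi$. In both cases $\sin^2\ell\le2\sin^2\delta$.

For $0<q<1$ let $U_q=\{\psi:\sin^2\ell_S(\psi)\ge q\}$, a closed subset of the circle. By \eqref{incl}, $\sin^2\ell_{A^*}\ge q$ on $U_q+[0,\beta]$. If $2\sin^2\delta<q<\cos^2\delta$, then $U_q$ is nonempty and omits an arc of length $\beta$. For these $q$ the measure of $U_q+[0,\beta]$ exceeds that of $U_q$ by at least $\beta$. Integration in $q$ and \eqref{polar} give
$$
\Phi(A^*,u)\ge\Phi(S,u)+\frac\beta{4\pi}(1-3\sin^2\delta).
$$
As $3\beta/(4\pi)\le1/16$, the conclusion follows from \eqref{gain}.
\end{proof}

\begin{theorem}\label{n3}
For $0<r<1/2$,
$$
\I_3(r)=\frac18+\frac{\arcsin r}{8\pi}.
$$
\end{theorem}
\begin{proof}
Let $\beta=\frac12\arcsin r$, so that $\beta\le\pi r/6\le\pi/12$. Let $s$ be $r$-regular and let $A$ be the closure of $\{y/|y|:y\in Y,\ y\ne0\}$. Then $u\in A$ and $A^*=Y^*\cap S^2$. By Lemma \ref{sweep} and Proposition \ref{known}(i), the lower bound follows once \eqref{rot} is checked.

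By continuity and symmetry it suffices to take $a=y/|y|$ and $a'=z/|z|$, with $y=y(\tau)\preceq z$. By \eqref{basic}, $\ip a{a'}\ge|y|/2$. There are three cases.
\begin{enumerate}
\item $|y|\ge2\sin\beta$. The angle between $a$ and $a'$ is at most $\pi/2-\beta$, and $R_t$ moves $a$ by an angle at most $\beta$.
\item $|y|<2\sin\beta$ and $\tau\ge\pi r$. Let $e=y(\pi r)/|y(\pi r)|$. By \eqref{chord} and \eqref{basic}, both $\ip ye$ and $\ip ze$ are at least $r=\sin2\beta$. Thus $\ip ae\ge\cos\beta$ and $\ip{a'}e\ge\sin2\beta$. The angle between $a$ and $a'$ is again at most $\beta+(\pi/2-2\beta)$.
\item $|y|<2\sin\beta$ and $\tau<\pi r$. Here $|y|<\sqrt2\,r$, so \eqref{chord} gives first $\tau<\pi r/2$ and then $\tau^2\le\pi^2|y|^2/8$. Therefore
$$
|R_ta-a|\le\beta\,\frac{|y-\tau u|}{|y|}\le\frac{\beta\tau^2}{2r|y|}\le\frac{\pi^3}{96}|y|\le\ip a{a'} .
$$
\end{enumerate}
In each case \eqref{rot} holds.

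For the upper bound let $r<\rho<1/2$ and
$$
p=(0,0,1),\qquad q_\pm=\big(0,\pm\rho,\sqrt{1-\rho^2}\big).
$$
Let $\ga$ consist of the segment from $0$ to $p$, the meridian arc of $S^2$ from $p$ to $q_+$, and half of the parallel from $q_+$ to $q_-$. The distance from a point of the segment increases along the rest of the segment and along the meridian, and is constant on the parallel. The distance from a point of either arc does not decrease afterwards. So \eqref{sdc} holds. The diameter is then the largest distance from $q_-$, which is $1$. Hence $\ga\in\G$.

All $s\ge\|\ga\|-\pi(\rho-r)$ are $r$-regular, and for almost all of them
$$
w_\ga'(s)\le\Phi\big(\{x'(s),\,x(s),\,x(s)-p\}^*,\,x'(s)\big).
$$
The right hand side is continuous at $s=\|\ga\|$. There $x'(s)$ is orthogonal to $q_-$ and to $q_--p$. These two vectors form the angle $(\pi-\arcsin\rho)/2$, a base angle of the isosceles triangle $0pq_-$. So in \eqref{polar}, $\ell=\pi/2$ on an arc of length $(\pi+\arcsin\rho)/2$, and $\ell=0$ elsewhere. It follows that $\I_3(r)\le\frac18+\frac{\arcsin\rho}{8\pi}$. Now let $\rho\to r$.
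\end{proof}

\section{Lower bounds in high dimension}\label{lower}

From now on $\la$ is given by \eqref{lambda}, and
$$
\Lambda=\la\log\frac n\la,\qquad \varphi(R)=\min\Big\{\frac{R^2}{2r},\frac R{\sqrt2}\Big\}.
$$
Notice that $\la>1$ and $\log(1/r)\le2\la$. Unless otherwise stated, $o(1)$ denotes a quantity which tends to $0$ as $n/\la\to\infty$, uniformly in all the other data.

The aim is to place in $Y^*$ a translate $h+K$ of a large symmetric convex set, with $h$ as short as possible. The first lemma supplies the main part of $h$ and explains the value of $\la$.

\begin{lemma}\label{shift}
There is $h_0$ such that $|h_0|^2\le\la$ and $\ip{h_0}y\ge\varphi(|y|)$ for all $y\in Y$.
\end{lemma}
\begin{proof}
Let $f(t)=\varphi(\sqrt{2t})=\min\{t/r,\sqrt t\}$. Then
$$
\int_0^{1/2}f'(t)^2\,dt=\int_0^{r^2}\frac{dt}{r^2}+\int_{r^2}^{1/2}\frac{dt}{4t}=\la .
$$
Let $y_i\in Y$, $\nu_i\ge0$ and $t_i=|y_i|^2/2$. By \eqref{basic}, $\ip{y_i}{y_j}\ge\min\{t_i,t_j\}$. The Cauchy--Schwarz inequality gives
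$$
\sum\nu_if(t_i)=\int_0^{1/2}f'\sum\nu_i\mathbf 1_{[0,t_i]}\,dt
\le\Big(\la\sum_{i,j}\nu_i\nu_j\min\{t_i,t_j\}\Big)^{1/2}\le\sqrt\la\,\Big|\sum\nu_iy_i\Big| .
$$
Lemma \ref{fan} applies.
\end{proof}

The dimension enters through the next lemma. Its proof uses the inequality $(\tr M)^2\le n\tr(M^2)$ for symmetric $n\times n$ matrices, as in the usual rank bounds for nearly orthogonal vectors (see \cite{Alon}).

\begin{lemma}\label{rank}
Let $d\ge1$ be an integer and $0<\delta\le1$. There is $h\in Y^*$, with $|h|\le14\,\delta^{-2}\sqrt{n/d}$, such that for every $R>0$ each $\delta R$-separated subset of
$$
\{y\in Y:\ R/2\le|y|\le R,\ \ip hy<R\}
$$
has fewer than $2d$ points.
\end{lemma}
\begin{proof}
A \emph{group} will be a number $R>0$ together with $\delta R$-separated points $y_0\prec\dots\prec y_{2d-1}$ of $Y$ satisfying $R/2\le|y_a|\le R$. To a group associate
$$
v_a=\frac{y_a-y_{a-1}}R,\qquad M=\sum_{a=1}^dv_a\otimes v_a,\qquad m=\frac1{2dR}\sum_{a=0}^{2d-1}y_a .
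$$
By \eqref{basic}, $\delta\le|v_a|\le1$. Let us show that any two groups, possibly equal, satisfy
\begin{equation}\label{cross}
\tr(MM')\le\sum_{a,b=1}^d|\ip{v_a}{v_b'}|\le192\,d\,\ip m{m'} .
\end{equation}
The first inequality holds because $\tr(MM')=\sum_{a,b\le d}\ip{v_a}{v_b'}^2$.

Suppose that $y_k\preceq y'_{b-1}$. On $\{y\preceq y_k\}$ the function $\ip y{y_b'-y_{b-1}'}$ is the difference of $F_{y_b'}$ and $F_{y'_{b-1}}$, which are nonnegative and nondecreasing by \eqref{mono}. Hence
\begin{equation}\label{var}
RR'\sum_{a=1}^k|\ip{v_a}{v_b'}|\le F_{y'_b}(y_k)+F_{y'_{b-1}}(y_k)\le\ip{y_k}{y_b'+y_{b-1}'} .
\end{equation}
The same holds with the groups exchanged. Assume now that $R\le R'$.

If $R'>4R$, then by \eqref{basic} the whole first group precedes the second. Average \eqref{var} over $d\le k\le2d-1$ and sum over $1\le b\le d$. Since all scalar products in $Y$ are nonnegative, the middle term of \eqref{cross} is at most $8d\ip m{m'}$.

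If $R'\le4R$, then \eqref{basic} gives $\ip m{m'}\ge R^2/(8RR')\ge1/32$. By \eqref{var}, the pairs $(a,b)$ with $y_a\preceq y'_{b-1}$ contribute at most $2d$ to the middle term. So do the pairs with $y_b'\preceq y_{a-1}$. In every other pair either $y'_{b-1}\prec y_a\preceq y_b'$, and $a$ determines $b$, or $y_{a-1}\prec y_b'\preceq y_a$, and $b$ determines $a$. There are at most $2d$ such pairs. The total is at most $6d$, and \eqref{cross} is proved.

For finitely many groups with weights $\nu_i\ge0$, \eqref{cross} gives
$$
\Big(d\delta^2\sum\nu_i\Big)^2\le\Big(\tr\sum\nu_iM_i\Big)^2\le n\sum_{i,j}\nu_i\nu_j\tr(M_iM_j)\le192\,nd\,\Big|\sum\nu_im_i\Big|^2 .
$$
The last norm does not decrease if a nonnegative combination of points of $Y$ is added inside it. Apply Lemma \ref{fan} to all the pairs $(m,1)$ and all the pairs $(y,0)$, $y\in Y$. This yields $h\in Y^*$, of the required norm, with $\ip hm\ge1$ for every group. Thus every group contains a point with $\ip hy\ge R$.
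\end{proof}

\begin{proposition}\label{body}
Let $e$ be a unit vector and $Y_e=\{y\in Y:\ip ye\ge r\}$. For $n/\la$ large there are $h\in Y^*$ and a closed convex set $K=-K$ such that
$$
|\ip vy|\le\ip hy\quad(v\in K,\ y\in Y_e),\qquad \tfrac12|h|^2\le(1+o(1))\Lambda,\qquad\PP(K)\ge e^{-o(1)\Lambda}.
$$
\end{proposition}
\begin{proof}
Fix an integer $k\ge1$ and let
$$
\eta=2^{1-k},\qquad d=\Big\lceil\frac n{\eta^2\la}\Big\rceil,\qquad L=\sqrt{2\log d}.
$$
Assume $n/\la$ so large that $\eta L\ge k$. For $i\ge1$ let $h_i$ be given by Lemma \ref{rank}, with $64^id$ and $2^{-i}$ in place of $d$ and $\delta$. Then
\begin{equation}\label{hi}
|h_i|\le14\cdot2^{-i}\eta\sqrt\la .
\end{equation}

For $j\ge0$ let $R_j=(1+\eta)^{-j}$ and $Y_j=\{y\in Y_e:R_{j+1}<|y|\le R_j\}$. As $r\le|y|\le1$ on $Y_e$, at most $C\la/\eta$ of these sets are nonempty; only those are considered. By \eqref{basic} the diameter of $Y_j$ is at most $R_j$. Moreover, on $Y_j$,
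$$
|y-re|^2\le R_j^2-r^2\le\Big(\frac{R_j^2}{2r}\Big)^2 .
$$
By this and Jung's theorem, $Y_j$ lies in a ball of radius $\varphi(R_j)$.

For $i\ge1$ let
$$
Y_{j,i}=\{y\in Y_j:\ip{h_l}y<R_j\ \ \forall\,l\ge i\},\qquad Z_{j,i}(v)=\frac1{R_j}\sup_{y\in Y_{j,i}}|\ip vy| ,
$$
with $Z_{j,i}=0$ if $Y_{j,i}$ is empty. The sets $Y_{j,i}$ increase with $i$, and by \eqref{hi} they equal $Y_j$ for large $i$. By the choice of the $h_l$, the set $Y_{j,i}/R_j$ satisfies the counting hypothesis of Lemma \ref{chain} from the index $i$ on. Applying that lemma from the index $k$ to $Y_{j,1}/R_j$, and from the index $i$ to $Y_{j,i}/R_j$, gives
$$
\E Z_{j,1}\le\Big(\frac{\varphi(R_j)}{R_j}+C\eta\Big)L,\qquad \E Z_{j,i}\le CiL .
$$
Let $K_j=\{v:Z_{j,i}(v)\le\E Z_{j,i}+2i\ \ \forall i\ge1\}$ and $K=\bigcap_jK_j$. The functions $Z_{j,i}$ are $1$-Lipschitz seminorms. By (G2), $\PP(K_j)\ge1-\sum_ie^{-2i^2}\ge1/2$. By (G4),
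\begin{equation}\label{PK}
\PP(K)\ge2^{-C\la/\eta}.
\end{equation}

Let $v\in K$ and $y\in Y_j$. Since $|y|\ge r$, one has $\varphi(|y|)\ge|y|/2\ge R_j/4$. Also $\varphi(R_j)\le(1+\eta)^2\varphi(|y|)$. If $y\in Y_{j,1}$, Lemma \ref{shift} therefore gives
$$
|\ip vy|\le L\varphi(R_j)+C\eta LR_j\le(1+C_1\eta)L\ip{h_0}y .
$$
Otherwise $y\in Y_{j,i+1}\setminus Y_{j,i}$ for some $i\ge1$. Then $\ip{h_i}y\ge R_j$, so
$$
|\ip vy|\le R_jZ_{j,i+1}(v)\le C_1iL\ip{h_i}y .
$$
All the $h_i$, $i\ge0$, belong to $Y^*$. Hence the vector
$$
h=(1+C_1\eta)Lh_0+C_1L\sum_{i\ge1}ih_i
$$
belongs to $Y^*$ and has the first required property. By \eqref{hi}, $|h|\le(1+C\eta)L\sqrt\la$.

For fixed $k$, as $n/\la\to\infty$, one has $L^2\la/2\sim\Lambda$, and the exponent in \eqref{PK} is $o(1)\Lambda$. It remains to let $k$ tend to infinity slowly enough.
\end{proof}

\begin{theorem}\label{low}
For $0<r<1/2$, as $n/\la\to\infty$,
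$$
\min\{\I_n(r),\J_n(r)\}\ge n^{-1/2}e^{-(1+o(1))\Lambda}.
$$
\end{theorem}
\begin{proof}
Let $s_0<s$ and $|x(s)-x(s_0)|\ge2r$. Let $e$ be the direction of $y(s-s_0)$, and let $h,K$ be as in Proposition \ref{body}. By \eqref{basic}, $x(s)-\ga(s_0)\subset Y_e$. So for $g\in h+e+K$,
$$
\ip g{x(s)}\ge r+\max_{x\in\ga(s_0)}\ip gx .
$$
By \eqref{gauss} and (G3),
$$
w_\ga(s)-w_\ga(s_0)\ge\frac{2r}{\mu_n}\exp\big(-\tfrac12|h+e|^2\big)\,\PP(K).
$$
Since $\log(1/r)\le2\la=o(1)\Lambda$, this is the bound for $\J_n(r)$.

Let now $s$ be $r$-regular and $\tau_0=\min\{s,\pi r\}$. Apply Proposition \ref{body} with $e$ the direction of $y(\tau_0)$. By \eqref{chord} and \eqref{basic}, $y(\tau)\in Y_e$ for $\tau_0<\tau\le s$. For $\tau\le\tau_0$,
$$
|\ip v{y(\tau)}|\le\tau Z(v),\qquad\mbox{where}\quad Z(v)=|\ip vu|+\int_0^{\tau_0}|\ip v{y''(t)}|\,dt .
$$
As $\E Z\le1+\pi$, the symmetric convex set $K'=\{Z\le10\}$ has $\PP(K')\ge1/2$. Furthermore
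$$
\ip{u+h_0}{y(\tau)}\ge\tau/5,\qquad0\le\tau\le\tau_0 .
$$
Indeed $u,h_0\in Y^*$. If $\tau\le\pi r/2$, then \eqref{chord} gives $\ip u{y(\tau)}\ge(1-\pi/4)\tau$. If $\tau\ge\pi r/2$, it gives $|y(\tau)|\ge\sqrt2\,r$, so that $\ip{h_0}{y(\tau)}\ge r\ge\tau/\pi$.

Let $h'=h+51(u+h_0)$ and $g\in h'+(K\cap K')$. Then $\ip g{y(\tau)}\ge\tau/5$ for $\tau\le\tau_0$, and $\ip gy\ge0$ on $Y_e$. Hence $g\in Y^*$ and $\ip gu\ge1/5$. By \eqref{gauss}, (G3) and (G4), for a.e.\ $r$-regular $s$,
$$
w_\ga'(s)\ge\frac1{5\mu_n}\exp\big(-\tfrac12|h'|^2\big)\,\PP(K).
$$
Since $|h'-h|\le102\sqrt\la=o(1)\sqrt\Lambda$, the bound for $\I_n(r)$ follows.
\end{proof}

\section{Extremal curves and related problems}\label{extremal}

The curves will be built backwards, as self-contracted paths. The diameter of such a path is the largest distance from its first point. As in the example of \cite[\S3]{ST}, each step uses a new orthogonal direction.

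\begin{lemma}\label{extend}
Let a self-contracted path from $p$ to $q$ lie on the sphere of center $z_0$ and radius $\varrho$. Let $\xi$ be a unit vector orthogonal to $z-z_0$ for every $z$ on the path. Continue the path with the quarter circle
$$
z_0+\cos t\,(q-z_0)+\varrho\sin t\,\xi,\qquad0\le t\le\pi/2 .
$$
The new path is self-contracted and lies on the same sphere. The new points are within distance $\max\{|q-p|,\sqrt2\varrho\}$ of $p$.
\end{lemma}
\begin{proof}
For a new point $z'$ and an old point $z$,
$$
\ip{z'-z_0}{z-z_0}=\cos t\,\ip{q-z_0}{z-z_0}.
$$
This does not decrease as $z$ runs along the old path. So $|z'-z|$ does not increase there, nor along the quarter circle up to $z'$. The choice $z=p$ gives the last assertion.
\end{proof}

Let $0<\eta<1$, $0<\rho<1/2$, and let $d\ge2$ be an integer. Put
$$
m=\log\frac1{\sqrt2\rho}=2\la(\rho)-2,\qquad J=\Big\lceil\frac m\eta\Big\rceil,\qquad\alpha=\frac mJ,\qquad\rho_j=\rho e^{j\alpha}.
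$$
Then $\rho_J=1/\sqrt2$ and $J+1\le2\la(\rho)/\eta$. Let $f_j$ $(1\le j\le J)$ and $\xi_{j,l}$ $(0\le j\le J,\ 1\le l\le d)$ form an orthonormal system, and let
$$
c_0=0,\qquad c_j=c_{j-1}+\sqrt{\rho_j^2-\rho_{j-1}^2}\;f_j .
$$

\begin{ex}\label{curve}
Start with a semicircle of center $0$ and radius $\rho$, in a plane $P$ orthogonal to all $f_j$ and $\xi_{j,l}$. For $j=0,\dots,J$ in turn, apply Lemma \ref{extend} $d$ times, with center $c_j$, radius $\rho_j$ and directions $\xi_{j,1},\dots,\xi_{j,d}$.

This is possible. At the beginning of stage $j\ge1$ the path lies in $f_j^\perp$ and on the sphere of center $c_{j-1}$ and radius $\rho_{j-1}$. Hence it lies on the sphere of center $c_j$ and radius $\rho_j$.

The final path has diameter at most $\max\{2\rho,\sqrt2\rho_J\}=1$ and spans at most $(J+1)(d+2)$ dimensions. Reversed, it is a curve of $\G$ which visits all the points $c_j+\rho_j\xi_{j,l}$ and ends with the semicircle.
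\end{ex}

\begin{lemma}\label{small}
Assume that $\ga(s)$ contains all the points $c_j+\rho_j\xi_{j,l}$, that $|x(s)|=\rho$, and that $x(s)$ is orthogonal to all $f_j$ and $\xi_{j,l}$. If $d$ exceeds a number depending only on $\eta$, then
$$
\PP(Y^*)\le2^{J+1}d^{-(1-\eta)^2\la(\rho)} .
$$
\end{lemma}
\begin{proof}
Let $B_j=\ip g{x(s)-c_j}/\rho_j$ and $X_j=\max_l\ip g{\xi_{j,l}}$. If $g\in Y^*$, then $B_j\ge X_j$ for all $j$. The $X_j$ are independent of each other and of the Gaussian vector $(B_j)$, and $\E B_iB_j=e^{-\alpha|i-j|}$.

Take the weights
$$
p_0=p_J=\frac1{1+e^{-\alpha}},\qquad p_j=\tanh\frac\alpha2\quad(0<j<J),
$$
familiar from the magnitude of finite subsets of the line \cite{Leinster}. Summing geometric series gives $\sum_ip_ie^{-\alpha|i-j|}=1$ for every $j$. Thus the variance of $\sum p_jB_j$ is
$$
V=\sum p_j=1+J\tanh\frac\alpha2\ge(1-\eta)\la(\rho).
$$

Let $t=\sqrt{2(1-\eta)\log d}$. For large $d$,
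$$
\PP(X_j\le t)\le\exp\big(-d\,\PP(g_1>t)\big)\le\exp(-d^{\eta/2}).
$$
Use $X_j\ge\ip g{\xi_{j,1}}$ and the Cauchy--Schwarz inequality on the event $X_j\le t$. For large $d$ and all $0\le\nu\le t$ this gives
$$
\E e^{-\nu X_j}\le e^{-\nu t}+\exp\big(\nu^2-\tfrac12d^{\eta/2}\big)\le2e^{-\nu t}.
$$
As $0\le p_j\le1$,
$$
\PP(Y^*)\le\E\exp\Big(t\sum p_j(B_j-X_j)\Big)\le e^{t^2V/2}\cdot2^{J+1}e^{-t^2V}=2^{J+1}d^{-(1-\eta)V}.
$$
\end{proof}

\begin{theorem}\label{main}
Let $0<r<1/2$ and $\la=1+\frac14\log\frac1{2r^2}$. As $n/\la\to\infty$, uniformly in $r$,
$$
\I_n(r)=\frac1{\sqrt n}\Big(\frac\la n\Big)^{(1+o(1))\la},\qquad
\J_n(r)=\frac1{\sqrt n}\Big(\frac\la n\Big)^{(1+o(1))\la}.
$$
\end{theorem}
\begin{proof}
By Theorem \ref{low} only the upper bounds remain. Fix $\eta$, choose $\rho\in(r,1/2)$ with $\la(\rho)\ge(1-\eta)\la$, and let $d=\lfloor\eta n/(8\la)\rfloor$. For $n/\la$ large, the curve of Example \ref{curve} spans at most $n/2$ dimensions, so it can be placed in $\R^n$. Lemma \ref{small} applies at every point of its final semicircle. By \eqref{gauss} and H\"older's inequality, a.e.\ on the semicircle,
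\begin{equation}\label{up}
w_\ga'(s)\le\frac{C_\eta}{\sqrt n}\,\PP(Y^*)^{1-\eta}\le\frac{C_\eta}{\sqrt n}\,4^{\la/\eta}d^{-(1-\eta)^4\la}\le\frac1{\sqrt n}\,e^{-(1-\eta)^5\Lambda}.
\end{equation}
Here $C_\eta$ depends only on $\eta$, and the last step holds when $n/\la$ is large in terms of $\eta$.

All $s\ge\|\ga\|-\pi(\rho-r)$ are $r$-regular, so \eqref{up} bounds $\I_n(r)$. The semicircle has length less than $2$ and its endpoints are at distance $2\rho>2r$, so integrating \eqref{up} bounds $\J_n(r)$. Finally, $\eta$ is arbitrary.
\end{proof}

\begin{corollary}\label{threshold}
Let $0<r_n<1/2$. As $n\to\infty$, one has $\I_n(r_n)=e^{-o(n)}$ if and only if $r_n=e^{-o(n)}$. The same holds for $\J_n(r_n)$.
\end{corollary}
\begin{proof}
If $\la(r_n)=o(n)$, then $\Lambda=o(n)$ and Theorem \ref{main} applies. Otherwise $\la(r_n)\ge\varepsilon n$ along a subsequence, where $\varepsilon>0$ can be taken as small as needed. Both quantities are nondecreasing in $r$. Theorem \ref{main}, at the scale with $\la=\varepsilon n$, then bounds them by $\varepsilon^{\varepsilon n/2}$ along that subsequence.
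\end{proof}

The curve of Example \ref{curve} has corners. They can be removed at the cost of a constant factor in $r$.

\begin{theorem}\label{global}
Let $\mathcal K_n(r)$ be the best a.e.\ lower bound for $w_\ga'$ among the $C^1$ curves $\ga\in\G$ for which $x'$ is Lipschitz with constant $1/r$ on all of $[0,\|\ga\|]$. If $r\to0$ and $n/\la\to\infty$, then $\mathcal K_n(r)$ is given by \eqref{law}.
\end{theorem}
\begin{proof}
On these curves every $s$ is $r$-regular, so $\mathcal K_n(r)\ge\I_n(r)$.

For the upper bound take the self-contracted path of Example \ref{curve}, with $d$ as in the proof of Theorem \ref{main} and $\rho=C_0r$, $C_0>1$. For small $r$ one has $\rho<1/2$ and $\la(\rho)\ge(1-\eta)\la$. Number its arcs $0,\dots,N-1$. Parametrize it as $z(t)$, so that at time $k+t$, $0\le t\le1$, the fraction $(1-\cos\pi t)/2$ of arc $k$ has been covered. Then $z'$ vanishes at the corners and is Lipschitz. On an arc of radius $\varrho$,
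$$
|z'(t)|\ge\varrho\,|\sin\pi t|,\qquad|z''(t)|\le C\varrho .
$$
Consider
$$
\tilde z(t)=\frac1{\sqrt2}\Big(z(t),\,z\big(t+\tfrac12\big)\Big),\qquad0\le t\le N-\tfrac12 ,
$$
which spans at most $n$ dimensions. Squared distances add, so $\tilde z$ is self-contracted and has diameter at most $1$. Consecutive radii have ratio at most $e$. Hence $|\tilde z'|\ge c\varrho$ and $|\tilde z''|\le C\varrho$, where $\varrho\ge\rho$ is the radius at time $t$. The curvature is at most $|\tilde z''|/|\tilde z'|^2\le C/\rho$, which is at most $1/r$ for a suitable $C_0$.

At suitable integer times $\tilde z$ visits the points
$$
\frac{(c_j,c_j)}{\sqrt2}+\frac{\rho_j}{\sqrt2}\Big(\xi_{j,l},\,\frac{\xi_{j,l}+\xi_{j,l+1}}{\sqrt2}\Big),\qquad l\mbox{ odd},\ l<d .
$$
They form a configuration as in Lemma \ref{small}, with $\lfloor d/2\rfloor$ in place of $d$. For $t\le1/2$ the point $\tilde z(t)$ lies in $P\times P$ and has norm $\rho$. So the final bound of \eqref{up} holds a.e.\ on the corresponding arc of the reversed curve.
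\end{proof}

Let us consider now how large $w_\ga$ can become.

\begin{theorem}\label{total}
As $n\to\infty$,
$$
\sup_{\ga\in\G}w(co(\ga))=(2+o(1))\sqrt{\frac{\log n}n}.
$$
\end{theorem}
\begin{proof}
Let $s=\|\ga\|$ and $i\ge1$. In Lemma \ref{rank} take $\delta=2^{-i}$ and $d=200\cdot16^in$. Then $|h|<1$, so the condition $\ip hy<R$ is automatic. Hence, for $R\le1$, a $2^{-i}$-separated subset of $Y$ has fewer than $400\cdot16^in$ points with $R/2\le|y|\le R$. Use this for $R=1,\frac12,\dots,2^{-i}$, and notice that at most one point has $|y|<2^{-i-1}$. The subset has at most $400(i+1)16^in\le200\cdot64^in$ points.

By Jung's theorem and Lemma \ref{chain}, for every $k$,
$$
\E\sup_{y\in Y}|\ip gy|\le\big(2^{-1/2}+2^{1-k}\big)\sqrt{2\log(100n)}+Ck .
$$
The upper bound follows from \eqref{gauss}, letting first $n$ and then $k$ tend to infinity.

Conversely, let $e_1,\dots,e_n$ be an orthonormal basis. Start from the point $e_1/\sqrt2$ and apply Lemma \ref{extend} with center $0$ and directions $e_2,\dots,e_n$. This gives a curve of $\G$ through all the points $e_i/\sqrt2$, the vertices of a regular simplex of diameter $1$. By \eqref{gauss} and (G1), that simplex has mean width $(2+o(1))\sqrt{(\log n)/n}$.
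\end{proof}

Theorem \ref{main} determines $\I_n(r)$ and $\J_n(r)$ on the logarithmic scale only, and it does not give the exponential rate when $\la$ is proportional to $n$. The exact value of $\I_n(r)$ for $n\ge4$ is not found here. For $n=3$ the extremal curves of Theorem \ref{n3} have two corners, so that theorem gives only a lower bound for $\mathcal K_3(r)$.

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon, Perturbed identity matrices have high rank: proof and applications, \emph{Combin. Probab. Comput.} 18 (2009), 3--15.

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, \emph{J. Geom. Anal.} 25 (2015), 1211--1239.

\bibitem{DLS} A. Daniilidis, O. Ley, S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, \emph{J. Math. Pures Appl.} 94 (2010), 183--199.

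\bibitem{Fan} K. Fan, On systems of linear inequalities, in \emph{Linear Inequalities and Related Systems}, Ann. of Math. Studies 38, Princeton, 1956, 99--156.

\bibitem{HPS} A. Hall, A. Prymak, C. Sujsuntinukul, Exponential bounds for the spherical Blaschke--Lebesgue problem, arXiv:2606.30960.

\bibitem{Leinster} T. Leinster, The magnitude of metric spaces, \emph{Doc. Math.} 18 (2013), 857--905.

\bibitem{LMV1} M. Longinetti, P. Manselli, A. Venturi, On steepest descent curves for quasi convex families in $\R^n$, arXiv:1303.3721.

\bibitem{LMV2} M. Longinetti, P. Manselli, A. Venturi, On variational problems related to steepest descent curves and self dual convex sets on the sphere, arXiv:1309.0976.

\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991), 211--227.

\bibitem{Royen} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48 (2014), 139--145.

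\bibitem{ST} E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, \emph{J. London Math. Soc.} 96 (2017); arXiv:1707.04922.

\end{thebibliography}
\end{document}
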